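# When relaxation replaces viscosity in the gradient-projection algorithm: a characterization of ellipsoids

Claude

*Autonomous unpublished manuscript*

We study the relaxed gradient-projection algorithm for minimizing a convex function with Lipschitz gradient over a bounded closed convex set $C$ with nonempty interior in a Hilbert space. The relaxation parameters tend to zero with divergent sum, and the lengths of the gradient steps tend to infinity. If $C$ is an ellipsoid, the iterates either stop at a solution or converge in norm to a distinguished solution, although the algorithm has no anchor. In dimension at least three, no other set has this property: for every other $C$, every prescribed choice of such parameters and every initial point, some objective makes the iterates fail to converge even weakly. These results include the open-loop Frank–Wolfe method. We also show that on a ball steps as long as the radius suffice, and that in the plane strict convexity of $C$ suffices for convergence.

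**AMS 2000 subject classifications:** Primary 90C25; secondary 47H09, 46C15, 52A20.

**Keywords and phrases:** Gradient-projection, relaxation, viscosity approximation, Frank–Wolfe method, norm convergence, ellipsoid.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:H\to\mathbb R$ be convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Consider the problem

$$\min\{f(x):x\in C\},\tag{1}$$

with optimal value $f^*$ and solution set $S\neq\emptyset$. Xu [16, 17] analyzed two modifications of the gradient-projection algorithm for (1). One is the relaxed algorithm (RGPA)

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-\gamma_n\nabla f(x_n)).\tag{2}$$

The other is the viscosity algorithm, in which $h:C\to C$ is a contraction:

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-\gamma_n\nabla f(x_n)).\tag{3}$$

**Theorem 1.1.** [17, Theorems 3.1 and 3.2] *Suppose $0<\liminf\gamma_n\le\limsup\gamma_n<2/L$.*

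*(i) If $\alpha_n\in(0,1]$ and $\liminf\alpha_n>0$, then (2) converges weakly to a solution.*

*(ii) If $\theta_n\in[0,1]$, $\theta_n\to0$, $\sum\theta_n=\infty$ and $\gamma_{n+1}-\gamma_n\to0$, then (3) converges in norm to the fixed point of $P_Sh$.*

In (i), norm convergence can fail [10, 16]. Recent examples show that it is not restored by Cesàro averaging [1] or by the momentum of FISTA [7]. Both (2) and (3) take a convex combination with the projected point, which suggests the following question.

*Can relaxation do the work of viscosity? That is, if the conditions on $(\theta_n)$ in (ii) are imposed on $(\alpha_n)$ instead, can (2) converge in norm and select a particular solution?*

While the projection is inactive, relaxation only shortens the gradient step. We therefore take steps long enough to reach the boundary. From now on $C$ is a *convex body*, that is, it is also bounded and has nonempty interior. We put $\gamma_n=\lambda_n/\|\nabla f(x_n)\|$, so that $\lambda_n$ is the length of the gradient step.

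For $x\in C$ and a unit vector $v$, write $p_\lambda(x,v)=P_C(x-\lambda v)$. We also allow $\lambda=\infty$, in which case $p_\lambda(x,v)$ is the minimizer of $\langle v,\cdot\rangle$ on $C$ nearest to $x$. Starting from $x_0\in C$, RGPA becomes

$$v_n=\frac{\nabla f(x_n)}{\|\nabla f(x_n)\|},\qquad p_n=p_{\lambda_n}(x_n,v_n),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_np_n.\tag{4}$$

If $\nabla f(x_n)=0$, then $x_n\in S$ and the algorithm stops. Our conditions are

$$\alpha_n\in(0,1],\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\tag{5}$$

$$\lambda_n\in(0,\infty],\qquad\lambda_n\to\infty.\tag{6}$$

For $\lambda_n\equiv\infty$, (4) is the Frank–Wolfe method [8] with open-loop steps [6]. Convergence of its function values is classical [6, 12]. So is norm convergence when $C$ is uniformly convex and the gradient stays away from zero, a case in which the solution is unique [12]. Bolte, Combettes and Pauwels [4] showed, on particular polygons in the plane, that the iterates may diverge.

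It has also been observed that a Frank–Wolfe step on a ball is a normalized gradient step with weight decay; see, e.g., [14]. This lets the center act as an anchor in the sense of Halpern [9].

We determine exactly which bodies produce this effect. Under (5) and (6), and for $\dim H\ge3$, algorithm (4) stops or converges for every $f$ if and only if $C$ is an ellipsoid. The convergence is then in norm, and the limit is the solution nearest to the center in the norm of the ellipsoid. The main work is the necessity part, Theorem 3.3. It gives divergence on every other body, however smooth, strongly convex or close to a ball. We also find the critical step length on a ball, and show that the restriction on the dimension cannot be dropped.

## 2. Preliminaries

An *ellipsoid* is a set $\{x:\langle A(x-c),x-c\rangle\le1\}$, where $A$ is bounded, self-adjoint, positive and invertible. We write $D=\operatorname{diam}C$ and $M=\sup_C\|\nabla f\|$. The set of weak cluster points of $(x_n)$ is $\omega_w(x_n)$, and $\operatorname{cone}$ denotes the set of nonnegative linear combinations.

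**Lemma 2.1** (cf. [15]). *Suppose $a_{n+1}\le(1-\beta_n)a_n+\beta_n\delta_n$, where $\beta_n\in(0,1]$ and $\sum\beta_n=\infty$. Then $\limsup a_n\le\limsup\delta_n$.*

*Proof.* If $\delta>\limsup\delta_n$, then $(a_{n+1}-\delta)^+\le(1-\beta_n)(a_n-\delta)^+$ for large $n$. □

**Lemma 2.2.** *For $x,q\in C$, $\|v\|=1$ and $\lambda\in(0,\infty]$,*

$$\langle v,p_\lambda(x,v)-q\rangle\le\frac{\|q-x\|^2}{2\lambda}.$$

*Proof.* The point $p_\lambda(x,v)$ minimizes $\langle v,\cdot\rangle+\|\cdot-x\|^2/(2\lambda)$ on $C$. □

**Lemma 2.3.** *Assume (5) and $\liminf\lambda_n>0$. If (4) does not stop, then $f(x_n)\to f^*$ and $\omega_w(x_n)\subset S$.*

*Proof.* Put $a_n=f(x_n)-f^*$, and fix $z\in S$ and $t\in(0,1]$. Lemma 2.2 with $q=x_n+t(z-x_n)$ and the convexity of $f$ give

$$\langle\nabla f(x_n),p_n-x_n\rangle\le-ta_n+\frac{t^2MD^2}{2\lambda_n}.$$

By $L$-smoothness,

$$a_{n+1}\le(1-t\alpha_n)a_n+\alpha_n\frac{t^2MD^2}{2\lambda_n}+\frac{LD^2}{2}\alpha_n^2.\tag{7}$$

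Lemma 2.1 yields $\limsup a_n\le tMD^2/(2\liminf\lambda_n)$. Now let $t\to0$. The last assertion follows from weak lower semicontinuity. □

**Lemma 2.4** (Kakutani [11]). *Suppose every two-dimensional subspace of a three-dimensional real normed space is the range of a linear projection of norm one. Then the norm is Euclidean.*

The next lemma supplies the directions used in the counterexample. The first half of its proof derives from Lemma 2.4 a form of Blaschke's characterization of ellipsoids by planar shadow boundaries [3].

**Lemma 2.5.** *Let $K$ be a convex body, other than an ellipsoid, in a three-dimensional Euclidean space $F$. There are a two-dimensional subspace $E\subset F$ and unit vectors $u_1,\dots,u_4\in E$ such that:*

*(i) $u_1,u_2$ are linearly independent, and $-u_3,-u_4$ lie in the interior of $\operatorname{cone}\{u_1,u_2\}$ in $E$;*

*(ii) each $\langle u_i,\cdot\rangle$ has a unique minimizer $s_i$ on $K$;*

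*(iii) $s_1,\dots,s_4$ are affinely independent.*

*Proof.* Call a unit vector $v$ *regular* if $\langle v,\cdot\rangle$ has a unique minimizer $s(v)$ and a unique maximizer $s(-v)$ on $K$. By compactness, $s$ is continuous on the regular vectors. The support function of $K$ is differentiable almost everywhere, so almost every unit vector is regular. By Fubini's theorem, for almost every two-dimensional subspace $E$ the regular vectors are dense in the unit circle of $E$. For such $E$, let

$$\Sigma_E=\{s(v):v\in E\text{ regular}\}.$$

*Step 1: some $\Sigma_E$ is not contained in a plane.* Suppose that each $\Sigma_E$ lies in an affine plane $\Pi$. Comparing support functions shows that $P_EK$ is the closed convex hull of $P_E\Sigma_E$. Hence, with $\ell=E^\perp$,

$$K\subset(K\cap\Pi)+\ell.\tag{8}$$

By compactness, every line $\ell$ through the origin admits a plane $\Pi$ satisfying (8). This property of $K$ is invariant under linear isomorphisms.

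Since $K$ has interior points, $\Pi$ is not parallel to $\ell$. By (8), the linear projection along $\ell$ onto $\Pi-\Pi$ maps $K-K$ into itself. Thus, for the norm with unit ball $K-K$, every line is the kernel of a projection of norm one. Taking adjoints and applying Lemma 2.4 to the dual norm, we find that $K-K$ is an ellipsoid.

After a linear change of variables, $K-K$ is a Euclidean ball. Then every unit vector $v$ is regular, and $s(v)-s(-v)$ is a nonzero multiple of $v$. Given independent $v,w$, apply (8) with $\ell$ orthogonal to both. Uniqueness of the minimizers shows that $s(\pm v),s(\pm w)\in\Pi$. So the lines $\Lambda_v=s(v)+\mathbb Rv$ and $\Lambda_w$ are coplanar, and they meet.

Three such lines with independent directions cannot lie in one plane, so they meet at a single point $c$. Any other $\Lambda_v$ meets all three and hence also passes through $c$. The support function of $K-c$ now has gradient $s(-v)-c$, parallel to $v$, at each unit vector $v$. It is therefore constant on the unit sphere. So $K$ is a ball, a contradiction.

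*Step 2: choice of the vectors.* Fix $E$ with $\Sigma_E$ not contained in a plane. Suppose that no regular $u_1,\dots,u_4\in E$ satisfy (i) and (iii). For regular vectors in $E$, continuity of $s$ then gives two facts.

(a) If $u,w$ lie strictly on the same side of $\mathbb Rv$, then $s(v),s(-v),s(u),s(w)$ are coplanar. To see this, take $u_3=u$ and $u_4=w$, and let $u_1\to v$, $u_2\to-v$ from the other side.

(b) If $v,w$ are independent, then $s(\pm v),s(\pm w)$ are coplanar. Here take $u_3=-v$ and $u_4=-w$, and let $u_1\to v$, $u_2\to w$ from outside $\operatorname{cone}\{v,w\}$.

No three distinct points of $\Sigma_E$ are collinear, because they are extreme points of $K$. If the four points $s(\pm v),s(\pm w)$ are distinct for some $v,w$, they span a plane by (b). This plane contains all of $\Sigma_E$ by (a), which is impossible.

Thus any two of the two-element sets $\{s(v),s(-v)\}$ intersect. Either their union has at most three points, which is impossible, or they have a common point $q$. In the latter case, let $N$ be the closed set of unit vectors $v\in E$ for which $q$ minimizes $\langle v,\cdot\rangle$ on $K$. Then $N$ and $-N$ cover the unit circle. They are disjoint because $K$ has interior points. This contradicts the connectedness of the circle. □

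**Lemma 2.6.** *In the setting of Lemma 2.5, put $q_i=P_Es_i$ and $\Delta_m=\operatorname{conv}\{q_1,q_2,q_m\}$ for $m=3,4$. The set $U=\operatorname{int}\Delta_3\cap\operatorname{int}\Delta_4\subset E$ is nonempty.*

*Moreover, let $z\in U$, and let $I\subset\{1,2,3,4\}$ be nonempty and such that the $u_i$, $i\in I$, lie in an open half-plane bounded by a line through $0$. Then some nonzero $g\in\operatorname{cone}\{u_i:i\in I\}$ satisfies*

$$\langle g,q_k-z\rangle\le0\qquad(k\in I).\tag{9}$$

*Proof.* The point $q_i$ is the unique minimizer of $\langle u_i,\cdot\rangle$ on $Q=P_EK$. If $q_i=q_j$, then $s_j$ minimizes $\langle u_i,\cdot\rangle$ on $K$, so $i=j$. Thus the $q_i$ are distinct extreme points of $Q$, and no three are collinear. The $u_i$ are pairwise independent.

For $i\ne j$, introduce the affine coordinates

$$\xi(y)=\frac{\langle u_i,y-q_i\rangle}{\langle u_i,q_j-q_i\rangle},\qquad\xi'(y)=\frac{\langle u_j,y-q_j\rangle}{\langle u_j,q_i-q_j\rangle},$$

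and put $\ell_{ij}=\xi+\xi'-1$. In these coordinates $q_i=(0,1)$ and $q_j=(1,0)$, and $Q$ lies in the nonnegative quadrant.

For $k\ne i,j$, the functional $\langle u_k,\cdot\rangle$ equals $a\xi+b\xi'$ plus a constant, where $a,b\ne0$. At its minimizer $q_k$,

$$\min\{a,b\}(\xi+\xi')\le a\xi+b\xi'\le\min\{a,b\}.$$

Consequently,

$$\ell_{ij}(q_k)<0\ \text{ if }u_k\in\operatorname{cone}\{u_i,u_j\},\qquad\ell_{ij}(q_k)>0\ \text{ otherwise}.\tag{10}$$

The inequalities are strict by noncollinearity. In particular, $q_3$ and $q_4$ lie on the same side of the line through $q_1,q_2$, so $U\neq\emptyset$.

If $I=\{i\}$, take $g=u_i$. Otherwise let $u_i,u_j$ be the two extreme vectors indexed by $I$, and take $g=\nabla\ell_{ij}\in\operatorname{cone}\{u_i,u_j\}$. By (10), $\ell_{ij}(q_k)\le0$ for $k\in I$.

By Lemma 2.5(i), neither $u_1$ nor $u_2$ lies in the cone of the other three vectors, and $u_3,u_4\notin\operatorname{cone}\{u_1,u_2\}$. So $\operatorname{cone}\{u_i,u_j\}$ contains at most one further vector $u_k$, and then $k\in\{3,4\}$. By (10), $\ell_{ij}\ge0$ on at least one of $\Delta_3,\Delta_4$. Hence $\ell_{ij}(z)\ge0$, which proves (9). □

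Prescribing gradient directions first and finding a smooth convex function afterwards is a strategy of Bolte and Pauwels [5], also used in [4]. The following elementary version is enough for us.

**Lemma 2.7.** *Let $\Psi\ge0$ be a convex $1$-Lipschitz function on a Euclidean space. Suppose that $0<\Psi(y_n)\to0$ and that $\Psi$ is affine near each $y_n$. Then there is a convex $1$-smooth function $\varphi$ such that $\nabla\varphi(y_n)$ is a positive multiple of $\nabla\Psi(y_n)$ for every $n$.*

*Proof.* Choose $r_n>0$ such that $\Psi$ is affine on the ball of radius $2r_n$ about $y_n$. For $t>0$, put

$$r(t)=\min\big(\{1\}\cup\{r_n:\Psi(y_n)\ge t\}\big).$$

This is a minimum of finitely many numbers, so $r$ is positive and nondecreasing. Let $T=\max_n\Psi(y_n)$, and define $\chi$ by $\chi(0)=0$ and $\chi'(t)=T^{-1}\int_0^tr$. Then $\chi$ is increasing, convex and $C^1$, and $0<\chi'(\Psi(y_n))\le r_n$.

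Let $\varphi$ be the Moreau envelope of $\chi\circ\Psi$. It is convex and $1$-smooth, and $\nabla\varphi=I-\operatorname{prox}_{\chi\circ\Psi}$ [13]. Put $G_n=\nabla\Psi(y_n)$. The function

$$t\mapsto t-\chi'\big(\Psi(y_n-tG_n)\big)$$

is negative at $0$ and nonnegative at $r_n$, so it vanishes at some $t_n\in(0,r_n]$. This is the optimality condition for $y_n-t_nG_n=\operatorname{prox}_{\chi\circ\Psi}(y_n)$. Hence $\nabla\varphi(y_n)=t_nG_n$. □

## 3. Main results

We begin with the sets on which relaxation acts as viscosity.

**Theorem 3.1.** *Let $C=\{x:\langle A(x-c),x-c\rangle\le1\}$ be an ellipsoid, and let $f$ be convex and $L$-smooth. Assume (5) and (6). If (4) does not stop, then $(x_n)$ converges in norm to the minimizer $x^*$ of $\langle A(x-c),x-c\rangle$ over $S$.*

*Proof.* We may assume $c=0$. Write $[x,y]=\langle Ax,y\rangle$ and $|x|=[x,x]^{1/2}$. Put

$$\kappa_n=|A^{-1}v_n|\ge\|A\|^{-1/2},\qquad w_n=A^{-1}v_n/\kappa_n.$$

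Then $|w_n|=1$ and $\langle v_n,\cdot\rangle=\kappa_n[w_n,\cdot]$. Lemma 2.2 with $q=-w_n$ gives

$$|p_n+w_n|^2\le2+2[w_n,p_n]\le\frac{D^2}{\kappa_n\lambda_n}\to0.$$

Convexity of $f$ gives $[w_n,x_n-x^*]\ge0$. Lemma 2.3 and the optimality of $x^*$ on $S$ give $\liminf[x^*,x_n-x^*]\ge0$. Therefore

$$\delta_n:=[p_n-x^*,x_n-x^*]\le[p_n+w_n,x_n-x^*]-[x^*,x_n-x^*]$$

satisfies $\limsup\delta_n\le0$. Since

$$|x_{n+1}-x^*|^2\le(1-\alpha_n)|x_n-x^*|^2+2\alpha_n(1-\alpha_n)\delta_n+4\alpha_n^2,$$

Lemma 2.1 completes the proof. □

Norm convergence is compatible with the $O(1/n)$ rate that [17, Theorem 3.3] gives for short steps.

**Corollary 3.1.** *In Theorem 3.1, take $\alpha_n=2/(n+2)$ and $\lambda_n\ge(n+2)/2$. Then, in addition,*

$$f(x_n)-f^*\le\frac{2(M+L)D^2}{n+2},\qquad n\ge1.$$

*Proof.* With $t=1$, (7) gives $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n^2(M+L)D^2/2$. The estimate follows by induction. □

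On a ball the step lengths need not tend to infinity.

**Theorem 3.2.** *Let $C$ be the closed ball with center $c$ and radius $R$, and let $f$ be convex and $L$-smooth. Assume (5) and $\liminf\lambda_n\ge R$. If (4) does not stop, then $x_n\to P_Sc$ in norm.*

*Proof.* We may assume $c=0$ and $R=1$. Put $x^*=P_S0$ and $d_n=p_n-x_n$. We have $p_n=\mu_nx_n-\nu_nv_n$, where

$$\mu_n=\frac1{\max\{1,\|x_n-\lambda_nv_n\|\}},\qquad\nu_n=\mu_n\lambda_n.$$

When $\lambda_n=\infty$, read $\mu_n=0$ and $\nu_n=1$. As above, $\langle v_n,x_n-x^*\rangle\ge0$ and $\liminf\langle x^*,x_n-x^*\rangle\ge0$. Hence

$$\langle d_n,x_n-x^*\rangle\le-(1-\mu_n)\|x_n-x^*\|^2+o(1),\qquad\|x_n\|^2\ge\|x_n-x^*\|^2-o(1).\tag{11}$$

Also, since $\|p_n\|\le1$,

$$2\langle d_n,x_n\rangle\le1-\|x_n\|^2-\|d_n\|^2.\tag{12}$$

Fix $\varepsilon\in(0,1)$, and put $\eta=\varepsilon/16$, $\kappa=\eta\varepsilon$ and $W_n=\|x_n-x^*\|^2+\kappa\|x_n\|^2$. Then

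$$W_{n+1}-W_n=\alpha_n\big(2\langle d_n,x_n-x^*\rangle+2\kappa\langle d_n,x_n\rangle+o(1)\big).\tag{13}$$

Let $n$ be large and $W_n\ge2\varepsilon$, so that $\|x_n-x^*\|^2\ge\varepsilon$. There are two cases.

If $\mu_n<1-\eta$, then (11) and (12) bound the bracket in (13) by $-2\eta\varepsilon+\kappa+o(1)=-\kappa+o(1)$.

If $\mu_n\ge1-\eta$, the identity $\lambda_nv_n=-d_n-(\mu_n^{-1}-1)p_n$ gives $\|d_n\|\ge\lambda_n-2\eta\ge1-3\eta$. By (11) and (12),

$$2\langle d_n,x_n\rangle\le6\eta-\varepsilon+o(1)\le-\varepsilon/2.$$

The bracket is then at most $-\kappa\varepsilon/2+o(1)$.

In both cases $W_{n+1}\le W_n-\alpha_n\kappa\varepsilon/4$. Since $\sum\alpha_n=\infty$ and $W_{n+1}-W_n\to0$, it follows that $\limsup W_n\le2\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to x^*$. □

**Remark 3.1.** The limit in Theorem 3.2 is that of (3) with $h\equiv c$. For this conclusion the bound $R$ cannot be lowered when $\dim H\ge2$. Let $C$ be the unit ball and $\lambda_n\equiv\lambda<1$. For orthonormal $e_1,e_2$, take

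$$f(x)=\tfrac12\langle e_1,x\rangle^2,\qquad x_0=\tau e_1+\sqrt{1-\lambda^2}\,e_2,\qquad0<\tau<\lambda.$$

The projection is never active, so the second coordinate is constant. For all but countably many $\tau$ the algorithm does not stop, and $x_n\not\to0=P_S0$.

We now prove the converse of Theorem 3.1.

**Theorem 3.3.** *Let $\dim H\ge3$, and let $C\subset H$ be a convex body that is not an ellipsoid. Let $x_0\in C$, and let $(\alpha_n)$, $(\lambda_n)$ be prescribed sequences satisfying (5) and (6). Then there is a convex $1$-smooth function $f$, depending on only two linear functionals, for which (4) does not stop and $(x_n)$ does not converge weakly.*

*Proof.* *Step 1: reduction to three dimensions.* Let $\sigma$ be the support function of $C$. Its restriction to a finite-dimensional subspace $F$ is the support function of the convex body $P_FC\subset F$.

Suppose $P_FC$ were an ellipsoid for every three-dimensional $F$. Then the odd part of $\sigma$ would be linear and bounded. The even part would be an equivalent norm satisfying the parallelogram law. Thus $\sigma(v)=\langle c,v\rangle+\langle Bv,v\rangle^{1/2}$ with $B$ positive and invertible, and $C$ would be an ellipsoid.

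We may therefore fix a three-dimensional $F$ such that $K=P_FC$ is not an ellipsoid. Take $E,u_i,s_i,q_i,U$ from Lemmas 2.5 and 2.6. We consider sequences

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_np_n,\qquad p_n=p_{\lambda_n}(x_n,u_{i_n}),\qquad i_n\in\{1,2,3,4\},\tag{14}$$

and write $y_n=P_Ex_n$. Lemma 2.2, the compactness of $K$ and the uniqueness of the $s_i$ imply

$$P_Fp_n-s_{i_n}\to0.\tag{15}$$

Let $X\subset E$ be the set of all points $y_n$ that arise in (14), over all choices of the indices. This set is countable. Hence we can choose $z\in U$ such that

$$\langle u_i-u_j,y-z\rangle\ne0\qquad(y\in X,\ i\ne j).\tag{16}$$

In particular, $z\notin X$.

For $m=3,4$, let $b_m$ be the unique point of $\operatorname{conv}\{s_1,s_2,s_m\}$ with $P_Eb_m=z$. These two triangles meet only along $[s_1,s_2]$, and $z\notin[q_1,q_2]$. So $b_3\ne b_4$. We shall make $P_Fx_n$ cluster at both points.

*Step 2: a class of functions that drive $y_n$ to $z$.* Call $\Psi:E\to\mathbb R$ *admissible* if:

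- it is convex and $1$-Lipschitz, with unique minimizer $z$;
- near each $y\neq z$, it is the maximum of finitely many affine functions whose gradients are positive multiples of vectors $u_i$;
- it is affine near every point of $X$.

An admissible function determines a sequence (14): choose $i_n$ so that $\nabla\Psi(y_n)$ is a positive multiple of $u_{i_n}$. We claim that

$$y_n\to z.\tag{17}$$

The proof uses the differential inclusion method (cf. [2]). Put $t_n=\sum_{k<n}\alpha_k$, and let $Y$ be the piecewise linear curve with $Y(t_n)=y_n$. It is bounded and $D$-Lipschitz. By (15),

$$Y'+Y=q_{i_n}+o(1)\quad\text{on }(t_n,t_{n+1}).\tag{18}$$

Suppose $y_{n_j}\to\bar y$. By the Arzelà–Ascoli theorem, a subsequence of the curves $Y(t_{n_j}+\cdot)$ converges locally uniformly on $\mathbb R$. The limit is a bounded Lipschitz curve $y(\cdot)$ with $y(0)=\bar y$.

Put $\phi(t)=\Psi(y(t))-\Psi(z)$. Fix $t$ at which $y$ and $\phi$ are differentiable and $y(t)\ne z$. Let $I$ index the directions of the affine pieces active at $y(t)$. Only these pieces can be active near $y(t)$. Integrating (18) and passing to the limit, we obtain for small $\tau>0$

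$$\frac1\tau\Big(y(t+\tau)-y(t)+\int_t^{t+\tau}y\Big)\in\operatorname{conv}\{q_i:i\in I\}.$$

Hence $y'(t)+y(t)\in\operatorname{conv}\{q_i:i\in I\}$.

Since $\Psi(z)<\Psi(y(t))$, we have $\langle u_i,y(t)-z\rangle>0$ for $i\in I$. Lemma 2.6 thus provides a vector $g$ satisfying (9). After multiplication by a positive number, $g\in\partial\Psi(y(t))$. The function $s\mapsto\Psi(y(s))-\langle g,y(s)\rangle$ has a minimum at $s=t$. Therefore

$$\phi'(t)=\langle g,y'(t)\rangle\le\langle g,z-y(t)\rangle\le-\phi(t).$$

If $y(t)=z$ and $\phi'(t)$ exists, then $\phi'(t)=\phi(t)=0$. So $\phi'\le-\phi$ almost everywhere, and $\phi(0)\le e^{-T}\phi(-T)$ for every $T>0$. As $\phi$ is bounded, $\phi(0)=0$. Thus $\bar y=z$, which proves (17).

*Step 3: alternating between two triangles.* For $m=3,4$, put

$$\psi_m(y)=\max_{i\in\{1,2,m\}}\langle u_i,y-z\rangle.$$

By Lemma 2.5(i), there is $\rho\in(0,1]$ such that

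$$\rho\|y-z\|\le\psi_m(y)\le\|y-z\|.$$

Let $m(k)=3$ for even $k$ and $m(k)=4$ for odd $k$. Starting from $\Psi_0=\psi_3$, $\eta_0=0$ and $\varepsilon_0=1$, we construct

$$\Psi_{k+1}=\max\{\Psi_k,\ \eta_{k+1}+\varepsilon_{k+1}\psi_{m(k+1)}\},\qquad\eta_{k+1}>\eta_k,\quad\varepsilon_{k+1}=\rho\varepsilon_k/2.$$

We require the affine pieces of each $\Psi_k$ to take distinct values at every point of $X$. For $k=0$ this follows from (16). Since $\Psi_k(z)=\eta_k$ and

$$\Psi_k(y)\ge\eta_k+\rho\varepsilon_k\|y-z\|,\tag{19}$$

each $\Psi_k$ will be admissible.

Suppose $\Psi_k$ has been constructed, and let $(x_n^k)$ be its sequence. By (17), $P_Ex_n^k\to z$. Near $z$, only the three newest pieces can be active. Thus $i_n\in\{1,2,m(k)\}$ for large $n$. By (15) and Lemma 2.1, the distance from $P_Fx_n^k$ to $\operatorname{conv}\{s_1,s_2,s_{m(k)}\}$ tends to zero. Consequently, $P_Fx_n^k\to b_{m(k)}$.

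Choose $N_k\ge k$ with

$$\|P_Fx^k_{N_k}-b_{m(k)}\|<2^{-k}.\tag{20}$$

Next choose $0<\delta_k<2^{-k}$, smaller than all earlier $\delta_j$, such that $\|P_Ex_n^k-z\|>\delta_k$ for $n\le N_k$. This is possible because $z\notin X$. Finally choose

$$\eta_{k+1}\in(\eta_k,\ \eta_k+\rho\varepsilon_k\delta_k/2)$$

so that no new piece equals an old piece at a point of $X$. Only countably many values are excluded. The new pieces differ from one another on $X$ by (16). By (19), $\Psi_{k+1}=\Psi_k$ wherever $\|y-z\|\ge\delta_k$. This completes the induction.

Let $\Psi=\sup_k\Psi_k$. This function is finite, convex and $1$-Lipschitz. It equals $\Psi_k$ wherever $\|y-z\|\ge\delta_k$. A minimizer $y\ne z$ of $\Psi$ would be a local, hence global, minimizer of some $\Psi_k$, contrary to (19). Since $\Psi(z)=\sup_k\eta_k\le\Psi$ everywhere, $z$ is the unique minimizer. Thus $\Psi$ is admissible.

The sequence $(x_n)$ of $\Psi$ agrees with $(x_n^k)$ up to the index $N_k$, for every $k$. By (20), both $b_3$ and $b_4$ are cluster points of $(P_Fx_n)$. Hence $(x_n)$ does not converge weakly.

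*Step 4: smoothing.* By (17) and $z\notin X$, we have $0<\Psi(y_n)-\Psi(z)\to0$. Apply Lemma 2.7 to $\Psi-\Psi(z)$, and put $f=\varphi\circ P_E$. Then $f$ is convex and $1$-smooth, and $\nabla f(x_n)$ is a positive multiple of $u_{i_n}$ for every $n$. Therefore (4), applied to $f$, never stops and generates exactly the sequence $(x_n)$. □

Theorems 3.1 and 3.3 together answer the question of the Introduction for long steps.

**Corollary 3.2.** *Let $C$ be a convex body in $H$, where $\dim H\ge3$. Fix sequences satisfying (5) and (6). The following are equivalent.*

*(i) $C$ is an ellipsoid.*

*(ii) For every $x_0\in C$ and every convex $f$ with Lipschitz gradient, (4) stops or converges in norm.*

*(iii) There is $x_0\in C$ such that, for every convex $f$ with Lipschitz gradient, (4) stops or converges weakly.*

**Remark 3.2.** If $\lambda_n\equiv\infty$, then $P_Fp_n=s_{i_n}$ in the proof of Theorem 3.3, whichever minimizer of the linear functional is used. So Corollary 3.2 holds for the open-loop Frank–Wolfe method with any linear minimization oracle. For example, with $\alpha_n=2/(n+2)$ its iterates can diverge on the unit ball of $\ell_p^3$ for each $p\neq2$.

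Our last result shows that Corollary 3.2 is false in the plane. It also shows that counterexamples with steps satisfying (5) cannot be moved from polygons, as in [4], to strictly convex planar sets.

**Theorem 3.4.** *Let $\dim H=2$, let $C$ be a strictly convex body, and let $f$ be convex and $L$-smooth. Under (5) and (6), algorithm (4) stops or converges to a point of $S$.*

*Proof.* Let $s(v)$ be the unique minimizer of $\langle v,\cdot\rangle$ on $C$. The map $s$ is continuous on the unit circle, and $p_n-s(v_n)\to0$ by Lemma 2.2 and compactness.

Suppose $(x_n)$ is infinite and divergent. Its cluster set $\Omega$ lies in $S$ by Lemma 2.3. It is connected, since $x_{n+1}-x_n\to0$, and it has more than one point. By strict convexity, $S$ contains an interior point $o$ of $C$. Therefore $S=C\cap Z$, where $Z=\operatorname{argmin}_Hf$.

No $x_n$ lies in $Z$, and $\langle v_n,x_n-q\rangle\ge0$ for all $q\in Z$. Thus, along any subsequence with $x_n\to y\in\Omega$, every cluster point of $(v_n)$ is an outer normal of $Z$ at $y$.

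*Case 1: $Z$ lies in a line, with unit normal $v$.* Then $\Omega$ is a segment. Let $\ell$ be a nonconstant affine function vanishing at $s(v)$ and $s(-v)$. Since $\langle v,s(v)\rangle\ne\langle v,s(-v)\rangle$, it is injective on $\Omega$. Choose $y$ in the relative interior of $\Omega$ with $\ell(y)\neq0$, say $\ell(y)>0$.

For infinitely many $n$ we have $\ell(x_n)\le\ell(y)<\ell(x_{n+1})$. Along these indices $x_n\to y$. The only unit normals at $y$ are $\pm v$, so $\ell(p_n)\to0$. This gives $\ell(x_{n+1})<\ell(x_n)$ for large such $n$, a contradiction.

*Case 2: $Z$ has interior points.* Then $\Omega\subset\partial Z$. Since $\Omega$ is uncountable and $Z$ has at most countably many corners, $Z$ has a unique outer unit normal $v$ at some $y\in\Omega$. Put $d=s(v)-y$. We have $\langle v,s(v)\rangle<\langle v,o\rangle\le\langle v,y\rangle$, so $\langle v,d\rangle<0$. Hence, with $B$ the closed unit disk, there is $\varepsilon>0$ such that

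$$y+t(d+\varepsilon B)\subset\operatorname{int}Z\quad\text{for all small }t>0.$$

Choose $r>0$ such that $\|p_n-x_n-d\|\le\varepsilon$ whenever $n$ is large and $\|x_n-y\|<r$. Fix a small $t$ with $tD<r$. Take $x_{n_j}\to y$, and choose $m_j>n_j$ with $\sum_{n_j\le n<m_j}\alpha_n\to t$. For large $j$, the intervening iterates stay within distance $r$ of $y$. Every cluster point of $(x_{m_j})$ therefore belongs to $y+t(d+\varepsilon B)\subset\operatorname{int}Z$. This contradicts $\Omega\subset\partial Z$. □

We do not know which bodies other than balls guarantee convergence when $\lambda_n$ is a fixed finite constant. Nor does Theorem 3.3 address relaxation parameters chosen by line search.
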